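\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\scx}{\operatorname{sc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\tchi}{\widetilde{\chi}}
\newcommand{\tD}{\widetilde{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{The strong converse exponent of Hadamard channels:\\
R\'enyi additivity near order one, and its failure beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The strong converse exponent of a quantum channel is the rate at which the
best probability of correct decoding decays when classical messages are sent
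above capacity. For Hadamard channels it has been known in general only as a
regularized expression. We prove that the sandwiched R\'enyi Holevo information
of every finite-dimensional Hadamard channel is additive with every other
channel, for all orders in an interval $(1,\alpha_0]$ that depends only on the
Hadamard channel. If the channel has positive dispersion, its exponent is
therefore given by a single-letter formula, and attained by product codewords,
on an interval of rates above capacity. These restrictions cannot be dropped.
For every order $\alpha>1$ we construct a Hadamard channel, of zero dispersion,
for which additivity fails at that order and entangled codewords improve the
exponent at all rates just above capacity.
\end{abstract}

\section{Introduction}

Let $p_{\rm succ}(n,R)$ be the largest average probability of correctly decoding
one of at least $2^{nR}$ messages sent through $n$ uses of a quantum channel
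$\cN$, with entangled codewords allowed. An exponential strong converse says
that
\[
\scx(R)\equiv\lim_{n\to\infty}-\frac1n\log p_{\rm succ}(n,R)
\]
is positive when $R$ exceeds the classical capacity. Wilde, Winter, and Yang
\cite{WWY} proved such a theorem for entanglement-breaking channels and for
their complements, the Hadamard channels. In both cases the capacity is the
Holevo information $\chi(\cN)$. Their tool was the sandwiched R\'enyi Holevo
information $\tchi_\alpha$.

Mosonyi and Ogawa \cite{MO} then showed that the best exponent available to
product codewords is
\begin{equation}\label{eq:sc1}
\scx_1(R)\equiv\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\bigl(R-\tchi_\alpha(\cN)\bigr).
\end{equation}
Together with the subadditivity argument of \cite{WWY}, this gives
$\scx=\scx_1$ for entanglement-breaking channels. For Hadamard channels the
argument of \cite{WWY} gives less. It yields the required multiplicativity, for
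$\alpha$ near one, when the complementary channel is an \emph{interior} point of
the entanglement-breaking channels. This forces the output dimension to be at
least the product of the input and environment dimensions. All other Hadamard
channels are treated there by passing to a less noisy channel, which proves the
strong converse but does not identify the exponent.

Much has been learned since. Cheng and Tomamichel \cite{CT} and Beigi and
Tomamichel \cite{BT} proved the exponential strong converse for all
finite-dimensional channels. Ref.~\cite{CT} also shows that the limit $\scx(R)$
exists and equals \eqref{eq:sc1} with $\tchi_\alpha(\cN)$ replaced by
$\lim_n\frac1n\tchi_\alpha(\cN^{\otimes n})$. What remains, for a given channel,
is to decide whether this regularization is needed. It can be removed for
certain covariant channels \cite{KW,MO} and for generalized amplitude damping
\cite{Fang}. For Hadamard channels, Song and Fang \cite{SF} showed that product
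codewords are optimal to second order, that is, at rates within
$O(1/\sqrt n)$ of capacity. The present paper concerns fixed rates above
capacity.

\section{Summary of results}

We say that $\cN$ has \emph{positive dispersion} if some ensemble
$\{p_x,\rho_x\}$ attaining $\chi(\cN)$, with average output $\bar\sigma$,
satisfies $\sum_xp_xV(\cN(\rho_x)\|\bar\sigma)>0$. Here
$V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-D(\rho\|\sigma)^2$. All Hilbert
spaces in this paper are finite-dimensional.

\begin{theorem}\label{thm:main}
For every Hadamard channel $\cN$ there is $\alpha_0>1$ such that
\begin{equation}\label{eq:add}
\tchi_\alpha(\cN\otimes\cM)=\tchi_\alpha(\cN)+\tchi_\alpha(\cM)
\end{equation}
for every channel $\cM$ and all $\alpha\in(1,\alpha_0]$. For
$0\le R\le R_0\equiv\tchi_{\alpha_0}(\cN)$ and every $n$,
\[
p_{\rm succ}(n,R)\le2^{-n\scx_1(R)}\qquad\text{and}\qquad\scx(R)=\scx_1(R).
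\]
If $\cN$ has positive dispersion, then $R_0>\chi(\cN)$.
\end{theorem}

The second theorem shows that the restrictions on the order, the dispersion,
and the rate cannot be removed.

\begin{theorem}\label{thm:counter}
For every $\alpha\in(1,\infty)$ there is a Hadamard channel $\cN$ such that
$\tchi_\alpha(\cN^{\otimes2})>2\tchi_\alpha(\cN)$ and $\scx(R)<\scx_1(R)$ for all
$R$ in a nonempty interval $(\chi(\cN),R_1)$. There is also a Hadamard channel
of positive dispersion with $\scx(R)<\scx_1(R)$ at some rate.
\end{theorem}

As in \cite{WWY}, additivity is reduced to multiplicativity of the maximum
output $\alpha$-norm of $X\cN(\cdot)X^\dagger$, where $X-I=O(\alpha-1)$. This
map need not be Hadamard. Continuity alone does not help, since entangled
inputs come arbitrarily close to the product bound. Local additivity theorems
such as \cite{GK} concern one product input and one partner channel, whereas we
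need uniformity in both. Small eigenvalues cause a related difficulty in the
von Neumann additivity theorem of Zhang and Fang for low-noise channels
\cite{ZF}. Our proof has four steps.

\begin{enumerate}
\item A violation of multiplicativity gives an operator $W$, nonnegative on
product vectors, whose expectation turns negative when $X$ is applied.
\item We bound the entries of $W$ with weights that remain valid for
arbitrarily small eigenvalues. A sequence of violations with $\alpha\to1$ then
has a rescaled limit $w$.
\item The rank-one Kraus operators of the complementary channel give product
vectors $z_y$ with $\bra{z_y}w\ket{z_y}=0$. We prove that all the cross terms
$\bra{z_y}w\ket{z_{y'}}$ vanish too, so that $X$ has no effect to first order.
\item This forces both $\Tr w=1$ and $\Tr w=0$.
\end{enumerate}
Because it argues by contradiction, the proof gives no explicit value of
$\alpha_0$. Theorem~\ref{thm:counter} is proved separately in
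Section~\ref{sec:counter}.

\section{Preliminaries}

Throughout, $\alpha>1$ and $s\equiv(\alpha-1)/\alpha$, so that $\alpha(1-s)=1$.
We omit tensor factors of the identity when no confusion results.

\textbf{Operators and maps.} A bipartite operator is \emph{separable} if it is a
sum of tensor products of positive operators. A Hermitian operator is
\emph{block positive} if it is nonnegative on product vectors. In bounded
dimension there is $\eta_0\in(0,1]$ such that $I+H$ is separable for all
Hermitian $H$ with $\|H\|\le\eta_0$ \cite{GB}. For a completely positive map
put $\nu_\alpha(\cM)\equiv\max_\rho\|\cM(\rho)\|_\alpha$. The maximum is attained
on a pure state, so complementary maps have the same $\nu_\alpha$
\cite{KMNR,Hol}. Up to an isometry on the support of its outputs, a Hadamard
channel is $\cN=\Tr_EV(\cdot)V^\dagger$ for an isometry
\begin{equation}\label{eq:V}
V=\sum_y\ket y_B\ket{e_y}_E\bra{\phi_y}_A ,
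\end{equation}
where the finitely many $\ket y$ are orthonormal and the $\ket{e_y}$ are unit
vectors.

\textbf{R\'enyi quantities.} The sandwiched relative entropy \cite{MDSFT,WWY}
is
\[
\tD_\alpha(\rho\|\sigma)=s^{-1}\log\|\sigma^{-s/2}\rho\sigma^{-s/2}\|_\alpha
\]
if $\supp\rho\subseteq\supp\sigma$, and $+\infty$ otherwise. It is nondecreasing
in $\alpha$ and tends to $D(\rho\|\sigma)$ as $\alpha\to1$. Its derivative there
is a positive multiple of $V(\rho\|\sigma)$ \cite{LT}. We use the radius formula
$\tchi_\alpha(\cN)=\min_\sigma\max_\rho\tD_\alpha(\cN(\rho)\|\sigma)$
\cite{WWY,MO} and the superadditivity of $\tchi_\alpha$ \cite{Beigi}. We also
use the bounds
\begin{align}
p_{\rm succ}(n,R)&\le2^{-s(nR-\tchi_\alpha(\cN^{\otimes n}))}\qquad(1<\alpha\le2),\label{eq:conv}\\
\scx(R)&\le\scx_k(R)\equiv\sup_{\alpha>1}s\Bigl(R-\tfrac1k\tchi_\alpha(\cN^{\otimes k})\Bigr).\label{eq:ach}
\end{align}
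The first is from \cite{WWY}. The second is the theorem of \cite{MO} applied to
$\cN^{\otimes k}$.

\textbf{Two second-order inequalities.} For a bipartite vector $x$, let
$\|x\|_{2\alpha}$ be the Schatten norm of its coefficient matrix. Its square is
the $\alpha$-norm of either marginal of $\proj x$. By H\"older's inequality this
is the maximum of $\bra x\Omega^s\ket x$ over states $\Omega$ on either one of
the two factors.

\begin{lemma}\label{lem:smooth}
If $\Omega$ attains this maximum for $x$, then for every $y$,
\[
\|x+y\|_{2\alpha}^2\le\|x\|_{2\alpha}^2+2\re\bra x\Omega^s\ket y+(2\alpha-1)\|y\|_{2\alpha}^2 .
\]
\end{lemma}

\begin{proof}
Ball, Carlen, and Lieb \cite{BCL} proved
$\|x+y\|_p^2+\|x-y\|_p^2\le2\|x\|_p^2+2(p-1)\|y\|_p^2$ for $p\ge2$. So
$t\mapsto\|x+ty\|_{2\alpha}^2-(2\alpha-1)t^2\|y\|_{2\alpha}^2$ is concave and lies
below its tangent at zero. The slope there is $2\re\bra x\Omega^s\ket y$, because
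the differentiable function $\|x+ty\|_{2\alpha}^2$ dominates
$\bra{x+ty}\Omega^s\ket{x+ty}$ with equality at $t=0$.
\end{proof}

\begin{lemma}\label{lem:extra}
Let $1<\alpha<2$ and $g(t)=\Tr(G+tH)^\alpha$, where $\pm\eta H\le G$ for some
$\eta>0$. Whenever $G+tH\ge0$,
\[
g(t)\le g(0)+tg'(0)+2(t/\eta)^2\bigl[g(\eta)+g(-\eta)-2g(0)\bigr].
\]
\end{lemma}

\begin{proof}
Work on $\supp G$. The second derivative of $\Tr(\cdot)^\alpha$ at $G'>0$ in the
direction $H$ is a positive multiple of
$\int_0^\infty\lambda^{\alpha-1}\Tr\{H(G'+\lambda)^{-1}H(G'+\lambda)^{-1}\}\,d\lambda$.
It decreases as $G'$ increases and is homogeneous of degree
$\alpha-2\in(-1,0)$. For $|r|<\eta$ we have $G+rH\le2G$, so $g''(r)\ge g''(0)/2$.
The bracket is thus at least $\eta^2g''(0)/2$. For $0\le r<1$ we have
$G+rtH\ge(1-r)G$, so $g''(rt)\le g''(0)/(1-r)$. Taylor's formula gives
$g(t)\le g(0)+tg'(0)+t^2g''(0)$.
\end{proof}

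\section{A witness from the dual of the output norm}\label{sec:witness}

Let $\cM$ be a completely positive map from $A'$ to $E'$ with
$\nu_\alpha(\cM)\le1$. For $S\ge0$ on $EA'$ and $\Omega\ge0$ on $EE'$, define
\[
F(S)\equiv\|(\id\otimes\cM)(S)\|_\alpha,\qquad
\omega\equiv\Omega_E,\qquad
Q\equiv(\id\otimes\cM^\dagger)(\Omega^s),\qquad
W\equiv\omega^s\otimes I-Q .
\]
Then $F(S)$ is the maximum of $\Tr QS$ over states $\Omega$, and we call a
maximizer \emph{optimal for $S$}. If $S=PSP$ for a projection $P$ on $E$, then
H\"older's inequality and $\Tr(P\Omega^sP)^{1/s}\le\Tr P\Omega$ give
\begin{equation}\label{eq:holder}
\Tr QS\le(\Tr P\omega)^sF(S).
\end{equation}
Also $F(S)\le\Tr S$. Indeed, for $S$ of rank one the output has the same nonzero
spectrum as $\cM^c(S_{A'})$, and the triangle inequality gives the general
case. Now let $U,\Xi$ be matrices whose columns lie in $E\otimes A'$. Viewing
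them as vectors and applying a dilation of $\cM$, we get from
Lemma~\ref{lem:smooth} that
\begin{equation}\label{eq:smooth}
F\bigl((U+\Xi)(U+\Xi)^\dagger\bigr)\le F(UU^\dagger)+2\re\Tr U^\dagger Q\,\Xi+(2\alpha-1)\|\Xi\|_2^2
\end{equation}
when $\Omega$ is optimal for $UU^\dagger$.

In an orthonormal product basis we write $W_{la,kb}=\bra{l,a}W\ket{k,b}$ and
$W_{ka}=W_{ka,ka}$.

\begin{lemma}\label{lem:block}
For unit vectors $e,a$ we have
$\bra{e,a}Q\ket{e,a}\le\bra e\omega^s\ket e\,\|\cM(\proj a)\|_\alpha$. Hence $W$
is block positive, and $F(S)\le\|S_E\|_\alpha$ for separable $S$. Moreover,
\begin{equation}\label{eq:entry}
|W_{la,kb}|\le2\sqrt{W_{la}W_{kb}}+2\sqrt{W_{ka}W_{lb}} .
\end{equation}
\end{lemma}

The bound for separable $S$ is the inequality behind King's multiplicativity
theorem \cite{King}. Estimates like \eqref{eq:entry} are standard for positive
maps.

\begin{proof}
By Lieb's concavity theorem \cite{Lieb}, $\Tr\Omega^sG^{1-s}$ does not decrease
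when a partial trace is applied to both $\Omega$ and $G$. Take
$G=\proj e\otimes\cM(\proj a)^\alpha$ to obtain the first claim. For separable
$S$ and optimal $\Omega$ it gives $F(S)\le\Tr\omega^sS_E\le\|S_E\|_\alpha$.

If $k=l$ or $a=b$, then \eqref{eq:entry} follows from the Cauchy--Schwarz
inequality. Otherwise evaluate $W$ on
$(\ket l+\lambda e^{i\theta}\ket k)\otimes(\ket a+\mu e^{i\varphi}\ket b)$. The
result is a nonnegative trigonometric polynomial, so its coefficient of
$e^{i(\theta+\varphi)}$ is bounded by its mean:
\[
\lambda\mu|W_{la,kb}|\le W_{la}+\lambda^2\mu^2W_{kb}+\lambda^2W_{ka}+\mu^2W_{lb}.
\]
Divide by $\lambda\mu$ and optimize over $\lambda\mu$ and $\lambda/\mu$.
\end{proof}

The next estimate does not deteriorate when $\omega$ has very small eigenvalues.
The idea is to raise such an eigenvalue by adding a product operator to
$\Omega$.

\begin{lemma}\label{lem:weights}
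Let $\omega=\sum_k\omega_k\proj k>0$, and let $\zeta_a>0$ satisfy
$\omega_k^{1-s}W_{ka}\le\zeta_a$ for all $k,a$. Put
$\Gamma_{ka}\equiv\max\{\omega_k,\zeta_a\}^{1-s}$. Then
\[
|W_{la,kb}|\le8\sqrt{\frac{\zeta_a\zeta_b}{\Gamma_{la}\Gamma_{kb}}}.
\]
\end{lemma}

\begin{proof}
Since also $W_{ka}\le\omega_k^s$, we have $W_{ka}\le\zeta_a/\Gamma_{ka}$. By
symmetry assume $\omega_l\ge\omega_k$. The claim follows from \eqref{eq:entry}
whenever $\Gamma_{ka}\Gamma_{lb}\ge\Gamma_{la}\Gamma_{kb}$. This covers the cases
$k=l$, $\zeta_a\ge\omega_l$, and $\zeta_b\le\omega_k$.

In the remaining case the quantity under the square root is
$\gamma\equiv\zeta_a\omega_l^{s-1}\zeta_b^s$. Put
$t=\min\{\zeta_b,\omega_l\}\ge\omega_k$. Choose a state $\vartheta$ on $E'$ with
$\Tr\vartheta^s\cM(\proj a)=\|\cM(\proj a)\|_\alpha\equiv r$. By
Lemma~\ref{lem:block}, $1-r\le\omega_l^{-s}W_{la}\le\zeta_a/\omega_l$. Let $Q',W'$
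be built from
\[
\Omega'=\Omega+t\proj k\otimes\vartheta .
\]
Its marginal differs from $\omega$ only in the eigenvalue
$\omega_k'=\omega_k+t\in[t,2t]$. Operator monotonicity gives $Q'\ge Q$, and hence
\[
W'_{la}\le\zeta_a\omega_l^{s-1},\qquad W'_{lb}\le t\,\omega_l^{s-1},\qquad W'_{kb}\le2t^s .
\]
With $\lambda=\omega_k/\omega_k'$, operator concavity gives
$(\Omega')^s\ge\lambda^{1-s}\Omega^s+(1-\lambda)(\omega_k')^s\proj k\otimes\vartheta^s$.
Therefore
\[
W'_{ka}\le(\omega_k')^{s-1}\bigl[\omega_k^{1-s}W_{ka}+t(1-r)\bigr]\le2t^{s-1}\zeta_a .
\]
So \eqref{eq:entry} yields $|W'_{la,kb}|\le4\sqrt{2\gamma}$. Because $W'$ is block
positive, the positive operator $Q'-Q$ has diagonal entries at most $W_{la}$ at
$(l,a)$ and at most $2t^s$ at $(k,b)$. Thus
$|(Q'-Q)_{la,kb}|\le\sqrt{2\gamma}$. Finally
$W_{la,kb}=W'_{la,kb}+(Q'-Q)_{la,kb}$, since $k\ne l$.
\end{proof}

\section{Multiplicativity for sandwiched Hadamard channels}

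\begin{theorem}\label{thm:mult}
Fix a Hadamard channel $\cN$ as in \eqref{eq:V} and a constant $C_0$. There is
$\alpha_0\in(1,2)$ with the following property. For $1<\alpha\le\alpha_0$, every
operator $X$ on $B$ with $\|X-I\|\le C_0s$, and every completely positive map
$\cM$, the map $\cN_X\equiv X\cN(\cdot)X^\dagger$ satisfies
\[
\nu_\alpha(\cN_X\otimes\cM)=\nu_\alpha(\cN_X)\,\nu_\alpha(\cM).
\]
\end{theorem}

The proof occupies this section. Product inputs give ``$\ge$''. Suppose that
``$\le$'' fails along a sequence of triples $(\alpha,X,\cM)$ with $s\to0$. We
suppress the sequence index. The symbols $O$, $o$, and $\to$ refer to this
sequence, and we pass to subsequences so that the finitely many ratios and
bounded matrices under discussion converge (ratios in $[0,\infty]$).

\subsection{Rescaling a sequence of violations}

Pass to complementary maps, and again call the partner $\cM$. Put
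\[
\Phi_0=\Tr_BV(\cdot)V^\dagger,\qquad\Phi=\Tr_BXV(\cdot)V^\dagger X^\dagger .
\]
On positive inputs these maps agree up to factors $1+O(s)$ in the operator
order. In particular $\nu_\alpha(\Phi)=1+O(s)$. After scaling $X$ and $\cM$ we may
assume $\nu_\alpha(\Phi)=\nu_\alpha(\cM)=1$, still with $X=I+O(s)$.

Let $\ket\psi=\sum_a\sqrt{p_a}\ket a\ket a$, with all $p_a>0$, be a violating
input. Restrict $\cM$ to the span of its Schmidt vectors, so that
$\nu_\alpha(\cM)\le1$ and $\dim A'\le\dim A$ is fixed. Put
$\rho=\sum_ap_a\proj a$ on $A'$, and define product vectors
\[
\ket{x_y}=\ket{e_y}\otimes\sum_a\sqrt{p_a}\langle\phi_y|a\rangle\ket a .
\]
The operator $S\equiv(\Phi\otimes\id)(\proj\psi)$ has $F(S)>1$, and
\begin{equation}\label{eq:S}
S=\sum_{y,y'}\bra{y'}X^\dagger X\ket y\;\ket{x_y}\bra{x_{y'}} .
\end{equation}
Choose a state $\Omega>0$ with $\Tr QS>1$. From now on $\omega,Q,W$ belong to
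this $\Omega$. Let $h\equiv I-\Phi^\dagger(\omega^s)$, which is positive by
H\"older's inequality, and let $u\equiv\sum_ap_a\bra ah\ket a=1-\Tr\omega^sS_E$.
The violation reads
\begin{equation}\label{eq:viol}
\Tr WS+u<0 .
\end{equation}
The scale of the problem is set by
\[
\pi\equiv\omega^{1-s}\otimes\rho,\qquad\delta\equiv\Tr W\pi+u/s,\qquad\zeta_a\equiv\delta/p_a .
\]
Here $\delta>0$, since otherwise $u=0$ and, by \eqref{eq:entry}, $W=0$. We have
$\bra ah\ket a\le s\zeta_a$. We write all matrices, and take all limits, in the
eigenbasis of $\omega$ and the Schmidt basis. Lemma~\ref{lem:weights} applies and
gives
\begin{equation}\label{eq:crude}
\sqrt{p_a\Gamma_{la}}\;|W_{la,kb}|\,\sqrt{p_b\Gamma_{kb}}\le8\delta .
\end{equation}

Group the indices $k$ into \emph{clusters}, two indices being in the same
cluster if $\omega_k/\omega_l$ has a finite nonzero limit. A cluster $c$ spans a
subspace $E_c$, with projection $P_c$ and weight $b_c\equiv\Tr P_c\omega$. Call
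$a$ \emph{active} for $c$ if $\zeta_a=O(b_c)$. An active index is \emph{inner} if
$\zeta_a=o(b_c)$, and \emph{outer} otherwise. The active indices span a subspace
$H_c=H_c^{\rm in}\oplus H_c^{\rm out}$ of $A'$. Note that
\begin{equation}\label{eq:small}
p_a=O(\delta/b_c)\quad\text{if $a$ is not inner for $c$.}
\end{equation}
Let $\Pi$ be the projection onto $\bigoplus_cE_c\otimes H_c$. By
\eqref{eq:crude} we may define
\[
w\equiv\lim\delta^{-1}\pi^{1/2}W\pi^{1/2}.
\]
This operator is block positive. It satisfies $w=\Pi w\Pi$, because
$\omega_k^{1-s}/\Gamma_{ka}\to0$ outside the range of $\Pi$.

\subsection{Separation of scales in the environment}

\begin{lemma}\label{lem:scales}
The limits $z_y\equiv\lim\Pi\pi^{-1/2}x_y$ exist along a subsequence and have
the following properties.
\begin{enumerate}
\item[(a)] $\delta^{-1}\bra{x_y}W\ket{x_{y'}}\to\bra{z_y}w\ket{z_{y'}}$ for all
$y,y'$.
\item[(b)] Each $z_y$ is a product vector in a single space $E_c\otimes H_c$. So
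$Z\equiv\sum_y\proj{z_y}=\bigoplus_cZ_c$ with every $Z_c$ separable.
\item[(c)] If $H\subseteq H_c$ is spanned by indices with
$\bra ah\ket a=o(sb_c)$, then the compression of $Z_c$ to $E_c\otimes H$ is the
identity. This applies in particular to $H=H_c^{\rm in}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_s(t)=t-1+(1-t^s)/s$. This function is nonincreasing in $s$, so
$d_s(t)\ge(\sqrt t-1)^2$ for $s\le\frac12$. It decreases in $t\in[0,1]$, and it
tends to infinity when $s$ and $t$ both tend to zero. For a unit vector $v\in A$
write $\Phi(\proj v)=\sum_i\beta_i^{1-s}\proj i$. Since $\sum_i\beta_i\le1$,
\begin{equation}\label{eq:young}
\sum_{i,k}|\langle i|k\rangle|^2\,\beta_i\,d_s(\omega_k/\beta_i)\le\bra vh\ket v/s,
\end{equation}
where terms with $\beta_i=0$ are defined by continuity. For $v=a$ and any
$\lambda>\omega_k$ it follows that
\begin{equation}\label{eq:tail}
\sum_{i:\,\beta_i>\lambda}|\langle i|k\rangle|^2\beta_i^{1-s}\le\frac{\lambda^{-s}\zeta_a}{d_s(\omega_k/\lambda)} .
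\end{equation}
Put $t_y(k,a)=\langle\phi_y|a\rangle\langle k|e_y\rangle/\sqrt{\Gamma_{ka}}$. We
claim:
\begin{enumerate}
\item[(i)] $t_y(k,a)=O(1)$;
\item[(ii)] $t_y(k,a)\to0$ if $\zeta_a/\omega_k\to\infty$;
\item[(iii)] $t_y(k,a)\to0$ if $|\langle\phi_y|a\rangle|^2/\Gamma_{ka}\to\infty$.
\end{enumerate}
Write $m=\max\{\omega_k,\zeta_a\}$, $\Gamma=m^{1-s}$, and $\tau=\Phi(\proj a)$. Then
$\Gamma\sum_y|t_y(k,a)|^2=(1+O(s))\bra k\tau\ket k$. The terms with
$\beta_i\le\lambda$ contribute at most $\lambda^{1-s}$ to $\bra k\tau\ket k$. So
\eqref{eq:tail} with $\lambda=4m$ proves (i). Under the hypothesis of (ii), the
choice $\lambda=m/L$ gives $\bra k\tau\ket k\le(L^{-1/2}+o(1))\Gamma$ for each
fixed $L>1$. This proves (ii).

Claim (iii) is where we use that the vectors $e_y$ are fixed. It is akin to
Stewart's bound on scaled projections \cite{Stewart}. Let
$K=\sum_y\langle a|\phi_y\rangle\ket y\bra{e_y}$, so that
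$\tau=K^\dagger(I+O(s))K$. Call $y$ \emph{large} if it satisfies the hypothesis of
(iii). The other rows of $K$ have norm $O(\sqrt\Gamma)$. Fix $L\ge4$ and split
$\ket k=v+v'$ according to $\beta_i\le Lm$ and $\beta_i>Lm$. Then
\[
\|\tau v\|=O(\Gamma),\qquad\|Kv\|^2=O(\Gamma),\qquad\|Kv'\|^2\le(1+O(s))\,\Gamma/d_s(1/L).
\]
Let $v_1$ be the projection of $v$ onto the span of the $e_y$ with $y$ large.
Let $g$ be the part of $Kv$ in the large rows, which is also the part of $Kv_1$
in those rows. The sum of $|\langle e_y|v_1\rangle|^2$ over large $y$ is at least
a fixed multiple of $\|v_1\|^2$. Since $\|g\|^2=O(\Gamma)$, we get $v_1\to0$, and
thus $Kv_1=g+o(\sqrt\Gamma)$. Consequently
\[
\|g\|^2=\bra{v_1}\tau\ket v+o(\Gamma)=o(\Gamma).
\]
So $\limsup|t_y(k,a)|^2\le1/(\ln L-1)$ for large $y$, and $L\to\infty$ proves
(iii).

The entries of $x_y$ are $\sqrt{p_a\Gamma_{ka}}\,t_y(k,a)$, and $\Gamma_{ka}$ is
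comparable to $\omega_k^{1-s}$ on the range of $\Pi$. The existence of $z_y$ and
(a) now follow from (i), (ii), and \eqref{eq:crude}.

For (b), suppose that $t_y(k,a)$ and $t_y(l,b)$ have nonzero limits and
$\omega_k=o(\omega_l)$. By (iii), $|\langle k|e_y\rangle|$ is bounded below. So is
$|\langle\phi_y|b\rangle|^2/\Gamma_{lb}$. Hence $|t_y(k,b)|^2$ is at least a
constant times $\Gamma_{lb}/\Gamma_{kb}\ge1$. By (ii), $\zeta_b=O(\omega_k)$. But
then $\Gamma_{lb}/\Gamma_{kb}\to\infty$, contradicting (i). Thus $z_y$ lies in one
$E_c\otimes H_c$, where it is a limit of product vectors.

For (c), every unit vector $v\in A$ in the span of the given indices has
$\bra vh\ket v=o(sb_c)$, because $h\ge0$. For $k\in c$, the inequality
$|t^{1-s}-1|\le|t-1|$ and \eqref{eq:young} give
\[
\bigl\|\bigl(\Phi(\proj v)^{1/2}-\omega_k^{(1-s)/2}\bigr)\ket k\bigr\|^2
\le\omega_k^{-s}\sum_i|\langle i|k\rangle|^2\bigl(\sqrt{\beta_i}-\sqrt{\omega_k}\bigr)^2=o(b_c^{1-s}).
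\]
So $P_c\Phi(\proj v)P_c=P_c\omega^{1-s}+o(b_c^{1-s})$, and the same holds for
$\Phi_0$. Polarization in $v$ proves (c).
\end{proof}

By \eqref{eq:S}, \eqref{eq:viol}, and (a), we have $\Tr wZ\le0$. Block positivity
forces $\bra{z_y}w\ket{z_y}=0$ for every $y$. If $z_y=e\otimes f$, then $w$ is a
positive form on $E\otimes f$, with null vector $z_y$. Therefore
\begin{equation}\label{eq:local}
\Tr w(\lambda\otimes I)Z_c=0\qquad\text{for every cluster $c$ and every operator $\lambda$ on $E$.}
\end{equation}

\subsection{Test operators}

We now consider only clusters with $H_c\ne0$. For these, $\delta=O(b_c)$. For an
operator $T$ on $EA'$ put
\[
S[T]\equiv\pi^{1/2}T\pi^{1/2},\qquad\mu(T)\equiv\sum_ap_a\bra aT\ket a ,
\]
so that $S[T]_E=\omega^{(1-s)/2}\mu(T)\,\omega^{(1-s)/2}$. For $T\ge0$ put
\[
\Delta(T)\equiv F(S[T])^\alpha-\Tr(S[T]_E)^\alpha .
\]
By Lemma~\ref{lem:block}, $\Delta(T)\le0$ for separable $T$. Let $P$ be a sum of
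some of the $P_c$. A bounded sequence $T=PTP\ge0$ is \emph{admissible} if
$\mu(T)$ is block diagonal with respect to these clusters, with blocks
$P_c+O(\delta/b_c)$. By \eqref{eq:small} and Lemma~\ref{lem:scales}(c), each
$Z_c$ is admissible.

\begin{lemma}\label{lem:test}
If $T$ is admissible, then $\Delta(T)=O(\delta)$ and
\begin{equation}\label{eq:test}
\Tr WS[T]\ge-(1-s)\Delta(T)-O(s\delta).
\end{equation}
\end{lemma}

\begin{proof}
Put $b=\Tr P\omega$ and $G=S[T]_E$. By \eqref{eq:holder} and Young's inequality,
$\Tr QS[T]\le sb+(1-s)F(S[T])^\alpha$. So \eqref{eq:test} holds with the error
term
\[
sb+(1-s)\Tr G^\alpha-\Tr\omega^sG .
\]
This is a sum over clusters. The term of $c$, divided by $b_c$, is a convex
function of the block $\mu_c\ge0$ of $\mu(T)$ and vanishes at $\mu_c=P_c$. It is
$O(s)$ uniformly on bounded sets, because the eigenvalues of $P_c\omega/b_c$ on
$E_c$ are bounded below. By convexity it is $O(s\|\mu_c-P_c\|)$, which proves
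\eqref{eq:test}. Since $\Tr WS[T]=O(\delta)$, we also get
$\Delta(T)\ge-O(\delta)$.

For the upper bound, note that admissibility gives $\Tr G^\alpha=b+O(\delta)$.
Let $T_t=(1-t)P\otimes I+tT$ and $g(t)=F(S[T_t])^\alpha$. For some fixed
$\eta>0$ and all $|t|\le\eta$, the sequence $T_t$ is admissible and separable.
Hence $g(0)$ and $g(\pm\eta)$ all equal $b+O(\delta)$, and $g'(0)=O(\delta)$ by
convexity. Lemma~\ref{lem:extra} gives $g(1)\le b+O(\delta)$.
\end{proof}

\subsection{Cross terms within one cluster}

The \emph{inner block} of an operator on $E_c\otimes H_c$ is its compression to
$E_c\otimes H_c^{\rm in}$.

\begin{lemma}\label{lem:flat}
Let $T$ be admissible and supported on $E_c\otimes H_c$, with inner block $D$
satisfying $\|D-I\|\le\eta_0/2$. Then $\Delta(T)\le o(\delta)$, and consequently
$\lim\Tr wT\ge0$.
\end{lemma}

\begin{proof}
The last claim follows from \eqref{eq:test}. Put $\epsilon=\delta/b_c$. If
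$\epsilon\not\to0$, then $F(S[T])\le\Tr S[T]$ gives
$\Delta(T)\le O(sb_c)=o(\delta)$. So assume $\epsilon\to0$.

We work on $E_c$ and put $\tau=(P_c\omega/b_c)^{1-s}$. Then $\Tr\tau^\alpha=1$,
$\tau$ is bounded below, and $\tau^{\alpha-1}=I+O(s)$. Let $P_{\rm in}$ project
onto $H_c^{\rm in}$. Take block Cholesky factors of $Z_c$ and $T$ whose inner rows
are $(I,0)$ and $(D^{1/2},0)$. Multiply them on the left by
$(\tau\otimes\rho)^{1/2}$ to obtain operators $U,U'$ on $E_c\otimes H_c$ with
\[
UU^\dagger=b_c^{s-1}S[Z_c],\qquad U'U'^\dagger=b_c^{s-1}S[T].
\]
Their outer rows are $O(\sqrt\epsilon)$ by \eqref{eq:small}. It suffices to show
$F(U'U'^\dagger)\le\|(U'U'^\dagger)_E\|_\alpha+o(\epsilon)$.

We first find a nearly optimal mixed input for $\cM$. Put
\[
\kappa=\Tr_E\{\tau^{\alpha-1/2}U\},\qquad\Xi=U-\tau^{1/2}\otimes\kappa .
\]
Then $P_{\rm in}\kappa=\rho^{1/2}P_{\rm in}$, the outer rows of $\kappa$ are
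$O(\sqrt\epsilon)$, $\|\Xi\|_2^2=O(\epsilon)$, and
$\Tr_E\{\tau^{\alpha-1/2}\Xi\}=0$. Some product state $\tau^\alpha\otimes\vartheta$
is optimal for $\tau\otimes\kappa\kappa^\dagger$. Put
$q=\cM^\dagger(\vartheta^s)$, so that $0\le q\le I$. The cross terms vanish in
both of the following expansions, the first of which is \eqref{eq:smooth}:
\begin{align*}
F(UU^\dagger)&\le\Tr q\kappa\kappa^\dagger+(2\alpha-1)\|\Xi\|_2^2,\\
\Tr\tau^{\alpha-1}UU^\dagger&=\Tr\kappa\kappa^\dagger+(1+O(s))\|\Xi\|_2^2 .
\end{align*}
By \eqref{eq:holder} and $\Tr wZ_c=0$, we have
$\Tr\tau^{\alpha-1}UU^\dagger-F(UU^\dagger)\le\Tr WS[Z_c]/b_c=o(\epsilon)$.
Subtracting the two expansions gives
\begin{equation}\label{eq:kappa}
\Tr(I-q)\kappa\kappa^\dagger=o(\epsilon).
\end{equation}

Next we expand around a separable operator built from $\kappa$. Put
\[
L=\kappa P_{\rm in},\qquad U_1=(\tau^{1/2}\otimes L)(D^{1/2},0),\qquad
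S_1=U_1U_1^\dagger,\qquad\Xi_1=U'-U_1 .
\]
The inner rows of $\Xi_1$ vanish, so $\|\Xi_1\|_2^2=O(\epsilon)$. Since $D-I/2$ is
separable, so is $S_1-\gamma I\otimes LL^\dagger$ for some constant $\gamma>0$.
Also $S_1\le O(1)\,I\otimes LL^\dagger$ and $LL^\dagger\le\kappa\kappa^\dagger$.
Test $S_1$ with the product of $\vartheta$ and the state proportional to
$(S_1)_E^\alpha$. By \eqref{eq:kappa},
\[
F(S_1)\ge\|(S_1)_E\|_\alpha-o(\epsilon).
\]
Let $\omega_1,W_1$ belong to a state on $E_cE'$ that is optimal for $S_1$. The
last inequality has two consequences.

First, $\Tr W_1S_1=o(\epsilon)$, and so
$\Tr W_1(I\otimes LL^\dagger)=o(\epsilon)$ by block positivity. The diagonal
entries of $W_1$ in any product basis are at most one. Using \eqref{eq:entry} in
a basis that contains a given unit vector $f\in A'$, we get
$\Tr W_1^2(I\otimes\proj f)\le O(1)\Tr W_1(I\otimes\proj f)$. Hence
$\|W_1U_1\|_2^2=\Tr W_1^2S_1=o(\epsilon)$.

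Second, $\Tr(I-\omega_1^s)(S_1)_E\le\Tr S_1-F(S_1)\to0$. As $(S_1)_E$ is bounded
below, $\omega_1^s\to I$.

Now \eqref{eq:smooth} at $U_1$ reads
\[
F(U'U'^\dagger)\le\Tr\omega_1^sU'U'^\dagger-\Tr W_1S_1-2\re\Tr U_1^\dagger W_1\Xi_1
+\Tr\Xi_1^\dagger(2\alpha-1-\omega_1^s)\Xi_1 .
\]
The first term is at most $\|(U'U'^\dagger)_E\|_\alpha$, and the others are
$o(\epsilon)$.
\end{proof}

Define $J_c\equiv Z_cP_{\rm in}$, a map from $E_c\otimes H_c^{\rm in}$ into
$\supp Z_c$. Since the inner block of $Z_c$ is the identity, we have
$J_cJ_c^\dagger\le Z_c$, and $J_cv-v\in E_c\otimes H_c^{\rm out}$ for all
$v\in E_c\otimes H_c^{\rm in}$.

\begin{lemma}\label{lem:one}
If $v,v'\in\supp Z_c$, then $\bra vw\ket{v'}=0$.
\end{lemma}

\begin{proof}
Let $C$ map $E_c\otimes H_c$ into $E_c\otimes H_c^{\rm out}$. For complex $t$, the
operator $T=(I+tC)Z_c(I+tC)^\dagger$ is admissible with inner block $I$. By
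Lemma~\ref{lem:flat}, $\Tr wT\ge0$, with equality at $t=0$. The linear term must
vanish, so $w$ has no entries between $\supp Z_c$ and
$E_c\otimes H_c^{\rm out}$. With $\widetilde w=J_c^\dagger wJ_c$, it follows that
\begin{equation}\label{eq:reduce}
\bra vw\ket{v'}=\bra vP_{\rm in}\widetilde wP_{\rm in}\ket{v'}
\qquad(v\in\supp Z_c,\ v'\in E_c\otimes H_c).
\end{equation}
It remains to show $\widetilde w=0$, and we may assume $H_c^{\rm in}\ne0$. By
\eqref{eq:local} and \eqref{eq:reduce}, $\Tr\widetilde w(\lambda\otimes I)=0$ for
all $\lambda$ on $E_c$. Given a Hermitian $Y$ on $E_c\otimes H_c^{\rm in}$, put
$Y'=Y-\mu(Y)\otimes P_{\rm in}/\Tr\rho P_{\rm in}$. This sequence is bounded and
has $\mu(Y')=0$. For small real $t$ of either sign, Lemma~\ref{lem:flat} applies
to $Z_c+tJ_cY'J_c^\dagger$. Hence
$\Tr\widetilde wY=\lim\Tr\widetilde wY'=0$.
\end{proof}

\subsection{Cross terms between two clusters}

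\begin{lemma}\label{lem:two}
If $c\ne c'$, $v\in\supp Z_c$, and $v'\in\supp Z_{c'}$, then
$\bra{v'}w\ket v=0$.
\end{lemma}

\begin{proof}
We may assume $b_{c'}=o(b_c)$, so that $H_{c'}\subseteq H_c^{\rm in}$. The
operator $Z_*=Z_c+Z_{c'}$ is admissible and separable, and $\Tr wZ_*=0$. We give
two admissible families $T_t$ with $T_0=Z_*$ and $\Delta(T_t)\le O(t^2\delta)$
for small real $t$. For such a family \eqref{eq:test} gives
$\lim\Tr wT_t\ge-O(t^2)$, so the term linear in $t$ vanishes.

For the first family, let $C$ map $E_{c'}\otimes H_{c'}$ into
$E_c\otimes H_c^{\rm out}$, and put $T_t=(I+tC)Z_*(I+tC)^\dagger$. Since
$H_c^{\rm out}\perp H_{c'}$, we have $\mu(CZ_{c'})=0$. So $T_t$ is admissible and
$\mu(T_t)\ge\mu(Z_*)$. Apply \eqref{eq:smooth} with $U=\pi^{1/2}Z_*^{1/2}$ and
$\Xi=t\pi^{1/2}CZ_{c'}^{1/2}$. The optimal state can be taken block diagonal in
the clusters, so the cross term is zero. Moreover $F(UU^\dagger)=O(b_c^{1-s})$
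and $\|\Xi\|_2^2=O(t^2\delta b_c^{-s})$. Taking $\alpha$th powers gives
$\Delta(T_t)\le\Delta(Z_*)+O(t^2\delta)\le O(t^2\delta)$. Using both $C$ and $iC$,
we obtain
\begin{equation}\label{eq:outer}
\Tr wCZ_{c'}=0 .
\end{equation}

For the second family, let $Y$ be a convergent sequence of maps from
$\supp Z_{c'}$ to $\supp Z_c$ with $\mu(Y)=0$. Put $T_t=Z_*+t(Y+Y^\dagger)$. This
is admissible for $|t|\le\eta$, with $\eta>0$ fixed, and $\mu(T_t)$ does not
depend on $t$. The function $g(t)=F(S[T_t])^\alpha$ is even, as one sees by
conjugating with $P_c-P_{c'}$. Lemma~\ref{lem:test} gives
$g(\eta)-g(0)=O(\delta)$, and Lemma~\ref{lem:extra} then gives
$g(t)-g(0)\le O(t^2\delta)$. Using both $Y$ and $iY$, we obtain
\begin{equation}\label{eq:centered}
\lim\Tr wY=0 .
\end{equation}

We now combine the two. The inverse of $\mu(Z_{c'})$ on its support is bounded.
Indeed, if $\delta=o(b_{c'})$ then $\mu(Z_{c'})\to P_{c'}$. Otherwise $p_a$ is
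bounded below for the indices active for $c'$, and $\mu(Z_{c'})$ is comparable to
the fixed operator $\Tr_{A'}Z_{c'}$. So
$\lambda=\mu(\ket v\bra{v'})\,\mu(Z_{c'})^{-1}$ is a bounded sequence of maps from
$E_{c'}$ to $E_c$. Put
\[
Y=\ket v\bra{v'}-J_c(\lambda\otimes I)Z_{c'} .
\]
The subtracted term equals $(\lambda\otimes I)Z_{c'}+CZ_{c'}$, with $C$ as in the
first family. Thus $\mu(Y)=0$, and $\Tr wY=\bra{v'}w\ket v$ by \eqref{eq:local}
and \eqref{eq:outer}. Equation~\eqref{eq:centered} finishes the proof.
\end{proof}

\subsection{The contradiction}

Lemmas~\ref{lem:scales}, \ref{lem:one}, and \ref{lem:two} give
$\bra{x_y}W\ket{x_{y'}}=o(\delta)$ for all $y,y'$. Since $X^\dagger X=I+O(s)$ and
the $x_y$ are product vectors, \eqref{eq:S} gives
\[
\Tr WS=\sum_y\bra{x_y}W\ket{x_y}+o(s\delta)\ge-o(s\delta).
\]
By \eqref{eq:viol}, $u=o(s\delta)$. The definition of $\delta$ then gives
$\Tr w=1$. On the other hand, every index active for $c$ now satisfies
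$\bra ah\ket a\le u/p_a=o(s\zeta_a)=o(sb_c)$. Lemma~\ref{lem:scales}(c) gives
$Z=\Pi$, so $\Tr w=\Tr wZ=0$. This contradiction proves
Theorem~\ref{thm:mult}.\qed

\section{Final steps for the strong converse exponent}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Restrict the output of $\cN$ to $B_0=\supp\cN(I)$, which by data processing does
not change $\tchi_\alpha$. Let $\sigma_\alpha$ attain the radius. With
$\xi=\cN(I/|A|)$, we have
$D(\xi\|\sigma_\alpha)\le\tchi_\alpha(\cN)\le\log|B_0|$. Since $\xi$ is a fixed
faithful state on $B_0$, this bounds $\|\log\sigma_\alpha\|$ uniformly in
$\alpha$. Embed $B_0$ in the space $B$ of \eqref{eq:V} and put
$X=\sigma_\alpha^{-s/2}\oplus I$. Then $\|X-I\|\le C_0s$, with $C_0$ depending only
on $\cN$. Take $\alpha_0$ from Theorem~\ref{thm:mult}.

Let $\sigma'$ attain the radius of $\cM$, and put
$\cM'=(\sigma')^{-s/2}\cM(\cdot)(\sigma')^{-s/2}$. For $\alpha\le\alpha_0$, the
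reference state $\sigma_\alpha\otimes\sigma'$ gives
\[
\tchi_\alpha(\cN\otimes\cM)\le s^{-1}\log\nu_\alpha(\cN_X\otimes\cM')=\tchi_\alpha(\cN)+\tchi_\alpha(\cM).
\]
Superadditivity gives \eqref{eq:add}. Since $\alpha_0$ does not depend on $\cM$,
induction gives $\tchi_\alpha(\cN^{\otimes n})=n\tchi_\alpha(\cN)$ for all $n$.

If $R\le R_0$, the orders $\alpha>\alpha_0$ give nonpositive terms in
\eqref{eq:sc1}, while the terms tend to zero as $\alpha\to1$. The supremum may
therefore be restricted to $(1,\alpha_0]$. Now \eqref{eq:conv} gives
$p_{\rm succ}(n,R)\le2^{-n\scx_1(R)}$, and \eqref{eq:ach} gives
$\scx(R)=\scx_1(R)$.

Finally, suppose that $R_0=\chi(\cN)$. For any optimal ensemble with all $p_x>0$
and average output $\bar\sigma$,
\[
\chi(\cN)\ge\sum_xp_x\tD_{\alpha_0}(\cN(\rho_x)\|\sigma_{\alpha_0})
\ge\sum_xp_xD(\cN(\rho_x)\|\sigma_{\alpha_0})=\chi(\cN)+D(\bar\sigma\|\sigma_{\alpha_0}).
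\]
So $\sigma_{\alpha_0}=\bar\sigma$, and each $\tD_\alpha(\cN(\rho_x)\|\bar\sigma)$
is constant on $(1,\alpha_0]$. Its derivative at one vanishes, so
$V(\cN(\rho_x)\|\bar\sigma)=0$. Thus $\cN$ does not have positive dispersion.
\end{proof}

\section{Failure of additivity away from order one}\label{sec:counter}

We prove Theorem~\ref{thm:counter} by arranging that the optimal reference state
turns part of a Hadamard channel into a prescribed nonmultiplicative map. The
use of additional classical inputs is in the spirit of Shor's channel extension
\cite{Shor}. Fix $\alpha>1$.

\textbf{A nonmultiplicative map.} Hayden and Winter \cite{HW} showed that there
are channels $\Theta_1$ for which
$\nu_\alpha(\Theta_1\otimes\overline{\Theta}_1)/\nu_\alpha(\Theta_1)^2$ is
arbitrarily large. Take the direct sum of $\Theta_1$ and its complex conjugate,
as in \cite{FW}, and perturb it slightly. This gives a channel $\Theta$ from
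$\mathbb C^d$ to $\mathbb C^m$ with
\[
\nu_\alpha(\Theta^{\otimes2})>4(2\alpha-1)^2\nu_\alpha(\Theta)^2,
\]
for which the matrix $\bra{a',k'}\Lambda\ket{a,k}=\bra k\Theta(\ket a\bra{a'})\ket{k'}$
is positive definite. A dilation of $\Theta$ is
$U\ket a=\sum_k(\Lambda^{1/2}\ket{a,k})\otimes\ket k$.

\textbf{Obtaining it by sandwiching.} Let
$B=\mathbb C^d\otimes\mathbb C^m\otimes\mathbb C^2$, with basis $y=(a,k,j)$. Let
$G_-=\gamma\Lambda^{-1/s}$, with $\gamma>0$ so small that $G_-\le I$, and let
$G_+=2I-\operatorname{diag}G_-$. Then
\[
G=G_+\otimes\proj++G_-\otimes\proj-
\]
is positive definite with unit diagonal. Choose unit vectors $g_y$, orthogonal
to $\mathbb C^m$, with $\langle g_{y'}|g_y\rangle=G_{yy'}$. For $0<\eta<1$ put
$\ket{e_y}=\sqrt{1-\eta}\ket k+\sqrt\eta\ket{g_y}$. Define an isometry $V_0$ on
$\mathbb C\ket0\oplus\mathbb C^d$ by first mapping
\[
\ket0\mapsto\ket{\mathbf 1}\ket{\mathbf 1}\ket+,\qquad
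\ket a\mapsto\ket a\ket{\mathbf 1}\ket-\quad(1\le a\le d),
\]
where $\ket{\mathbf 1}$ denotes a normalized uniform superposition, and then
mapping $\ket y\mapsto\ket y\ket{e_y}$. This isometry has the form \eqref{eq:V}.

Its output $\sigma_0$ on the input $\ket0$ has entries
$[(1-\eta)\delta_{kk'}+\eta G_{yy'}]/(2dm)$. So $\sigma_0\ge\eta G/(2dm)$, and
$\sigma_0$ is block diagonal with respect to $\ket\pm$, with block
$\eta G_-/(2dm)$ at $\ket-$. Let $T$ be the restriction of $\sigma_0^{-s/2}V_0$ to
$\mathbb C^d$. Since
$V_0\ket a=m^{-1/2}\sum_k\ket{a,k,-}\ket k+O(\sqrt\eta)$, we find
\[
\sqrt m\,\Bigl(\frac{\eta\gamma}{2dm}\Bigr)^{s/2}\,T\longrightarrow U\otimes\ket-\qquad(\eta\to0).
\]
Let $\n{}$\negthinspace$\nu$ and $\nu'$ be the maxima of $\|Tv\|_{2\alpha}^2$ and
$\|(T\otimes T)\psi\|_{2\alpha}^2$ over unit vectors. For small $\eta$ we have
$\nu>1$ and $\nu'>4(2\alpha-1)^2\nu^2$. Fix such an $\eta$, and let $L$ be the
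least integer with $L^s\ge(2\alpha-1)\nu$. Then
\begin{equation}\label{eq:L}
(2\alpha-1)\nu\le L^s\le2(2\alpha-1)\nu<\sqrt{\nu'} .
\end{equation}

\textbf{Making the reference state optimal.} Let $\cN$ be the channel on
$\mathbb C^L\oplus\mathbb C^d$ with isometry
\[
(c_1,\dots,c_L)\oplus v\longmapsto\sum_{r=1}^L\ket r\ket r\otimes V_0\bigl(c_r\ket0+v/\sqrt L\bigr),
\]
where one copy of $r$ goes to the receiver and one to the environment. This is
again of the form \eqref{eq:V}. The first $L$ basis vectors give the orthogonal
outputs $\proj r\otimes\sigma_0$, whose average is
$\sigma=(I/L)\otimes\sigma_0$. Hence $\chi(\cN)\ge\log L$.

The vector $x=\sigma_0^{-s/2}V_0\ket0$ satisfies
$\|x\|_{2\alpha}^2=\bra x\sigma_0^s\ket x=1$ and
$\bra x\sigma_0^s\ket{Tv}=\langle0|v\rangle=0$. Lemma~\ref{lem:smooth} gives
\[
n_r\equiv\|c_rx+Tv/\sqrt L\|_{2\alpha}^2\le|c_r|^2+(2\alpha-1)\nu\|v\|^2/L .
\]
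For every pure input state $\varphi$, the triangle inequality and \eqref{eq:L}
yield
\[
\|\sigma^{-s/2}\cN(\varphi)\sigma^{-s/2}\|_\alpha=L^s\Bigl(\sum_rn_r^\alpha\Bigr)^{1/\alpha}
\le L^s\sum_r|c_r|^2+(2\alpha-1)\nu\|v\|^2\le L^s .
\]
Therefore $\tchi_\alpha(\cN)=\chi(\cN)=\log L$.

\textbf{Two uses.} Let $\psi\in\mathbb C^d\otimes\mathbb C^d$ attain $\nu'$. Its
sandwiched output has $L^2$ equal blocks, each of $\alpha$-norm $L^{2s-2}\nu'$. So
\[
\tD_\alpha\bigl(\cN^{\otimes2}(\proj\psi)\big\|\sigma^{\otimes2}\bigr)=s^{-1}\log\nu'>2\log L .
\]
By continuity the divergence exceeds $2\log L$ also at some order
$\alpha_1\in(1,\alpha)$. We claim that
$R_1\equiv\frac12\tchi_{\alpha_1}(\cN^{\otimes2})>\log L$. Indeed, for any
reference state $\sigma'$, the average relative entropy of the $L^2$ orthogonal
product outputs to $\sigma'$ is $2\log L+D(\sigma^{\otimes2}\|\sigma')$. So only
$\sigma^{\otimes2}$ could give a radius of at most $2\log L$, and $\psi$ excludes
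it. In particular $\tchi_\alpha(\cN^{\otimes2})>2\tchi_\alpha(\cN)$.

For $\log L<R<R_1$, the orders above $\alpha_1$ give negative terms in
$\scx_2(R)$. Thus
\[
\scx(R)\le\scx_2(R)\le\frac{\alpha_1-1}{\alpha_1}(R-\log L)<\frac{\alpha-1}{\alpha}(R-\log L)\le\scx_1(R).
\]
This proves the first statement of Theorem~\ref{thm:counter}. By
Theorem~\ref{thm:main}, the channel has zero dispersion.

\textbf{Positive dispersion.} Take $\alpha=2$ above. Let $\mathcal B$ measure a
qubit in one of two mutually unbiased bases, chosen uniformly, and report the
basis and the outcome. This channel is both Hadamard and entanglement-breaking.
By the entropic uncertainty relation its four basis states form an optimal
ensemble. Their information density equals $0$ or $1$ bit with equal
probability. Since $\chi$ is additive with $\mathcal B$, the Hadamard channel
$\cN'=\cN\otimes\mathcal B$ has positive dispersion. Superadditivity, and
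subadditivity for entanglement-breaking channels \cite{WWY}, give
\[
\tchi_2(\cN'^{\otimes2})\ge\tchi_2(\cN^{\otimes2})+2\tchi_2(\mathcal B)>2\tchi_2(\cN').
\]
For every channel, $s\mapsto s\tchi_{1/(1-s)}$ is convex on $(0,1)$. This is
proved for each fixed ensemble in \cite{CGH}, and it passes to the supremum over
ensembles. So for $\cN'$ the functions $\scx_1\ge\scx_2$ are Legendre transforms
of distinct finite convex functions on $(0,1)$. They differ at some rate, and
there $\scx\le\scx_2<\scx_1$. This completes the proof of
Theorem~\ref{thm:counter}.\qed

\section{Conclusion}

Every finite-dimensional Hadamard channel has additive sandwiched R\'enyi Holevo
information on an interval of orders above one, uniformly in the partner
channel. With positive dispersion, this turns the strong converse of \cite{WWY}
into an exact single-letter exponent near capacity, and removes the
regularization of \cite{CT} there. Unlike for entanglement-breaking channels,
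the formula can fail at higher rates. With zero dispersion it can fail directly
above capacity.

We have not obtained a quantitative bound on $\alpha_0$.
Theorem~\ref{thm:counter} shows that no single value serves all Hadamard
channels. Whether $\alpha_0$ can be chosen to depend only on the dimensions is
left open.

\end{document}
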